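# Small Average-Hard Attention Transformers Cannot Decide ∃∀-Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Strobl (2023) placed log-precision average-hard attention transformers in logspace-uniform $\mathsf{TC}^0$. No language in the polynomial hierarchy is known to lie outside this class, so the containment excludes such languages only conditionally. We prove unconditional lower bounds for two of them: ∃∀-satisfiability, and the NP-complete problem of fitting a given circuit to given examples.

An $L$-layer encoder for either problem must have size $n^{\Omega(1/L)}$. Here size bounds the bits per position, the number of heads, the padding factor, and the Boolean circuit size of the scoring and position-wise functions. Weights may depend arbitrarily on $n$, and a fixed linear-space computable positional encoding is free. In particular, polylogarithmic size requires $\Omega(\log n/\log\log n)$ layers.

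Strobl's model permits all linear-space computable scoring and position-wise functions. If these run in time $O(n^\kappa)$, we show that no constant depth suffices for satisfiability with $2\kappa+2$ quantifier blocks.

## 1 Introduction

Much of what is known about the limits of transformers comes from simulating them by circuits. Merrill et al. (2022) did so for average-hard attention, obtaining constant-depth threshold circuits. Following the treatment of softmax attention by Merrill and Sabharwal (2023), Strobl (2023) made these circuits logspace uniform. Chiang (2025) obtained DLOGTIME uniformity for standard components. Once polynomial padding is allowed, uniform $\mathsf{TC}^0$ is the exact answer (Merrill and Sabharwal, 2025; Svete et al., 2026).

To our knowledge, uniform $\mathsf{TC}^0$ could still contain the whole polynomial hierarchy. These simulations therefore leave open whether a transformer of fixed depth and dimension decides $\Sigma_2\mathrm{SAT}$, the set of true Boolean sentences $\exists y\,\forall z\,\varphi$.

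We show that Strobl's limitation can be strengthened to exclude this, provided that the components have small circuits. The same holds for FIT, which asks whether the parameters of a given circuit can be set so that it accepts every example in a given list. For both problems, $L$ layers require size $n^{\Omega(1/L)}$, in the sense of Definition 2.

| Source | Model | Limitation |
|---|---|---|
| Strobl (2023) | log precision, linear-space components | in logspace-uniform $\mathsf{TC}^0$ |
| Chiang (2025) | exact average-hard attention, no layer normalization | in DLOGTIME-uniform $\mathsf{TC}^0$ |
| Chen et al. (2024) | $L$-layer softmax decoders | size $n^{2^{-4L}}$ for function composition |
| **Theorem 2** | $L$-layer encoders, components charged by circuit size | size $n^{\Omega(1/L)}$ for $\Sigma_2\mathrm{SAT}$ and FIT |
| **Theorem 3** | Strobl's model, components in time $O(n^\kappa)$ | cannot decide $\Sigma_{2\kappa+2}\mathrm{SAT}$ |

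*Table 1: Earlier limitations, followed by those proved here.*

Known unconditional arguments do not give these bounds. Hierarchy theorems exclude PSPACE-complete problems and problems that need much more than quadratic time (Adachi et al., 1984). Neither of our problems is known to need even time $n^{1+\varepsilon}$. Allender (1999) excludes the permanent from DLOGTIME-uniform $\mathsf{TC}^0$, but the permanent is not known to lie in the polynomial hierarchy. Time-space lower bounds (Fortnow et al., 2005) have a fixed exponent, whereas the recursive small-space evaluation of $L$ layers takes time $n^{\Theta(L)}$. The bounds of Allender and Koucký (2010) for uniform threshold circuits are slightly superlinear, whereas Strobl's circuit for one head already has at least quadratic size.

Among direct results on transformers, that of Chen et al. (2024) depends on causal masking. Dooley et al. (2026) cover real-valued encoders, but their hard functions over finite alphabets come from a counting argument. Chen et al. also show that explicit lower bounds for unrestricted encoders would yield new bounds for nonuniform circuits. We avoid this obstacle because our components have short descriptions and our positional encodings are uniform.

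The proof starts from a feature of Strobl's construction. A layer computes $n^2$ scores, but it passes on only $n$ vectors, and each of them depends on only $n$ scores per head. A computation can thus be certified in nearly linear size: guess all the vectors, and check one universally chosen position. Both $\Sigma_2\mathrm{SAT}$ and FIT can express this certificate. A transformer for either problem would therefore let us negate instances, and so remove quantifiers, at almost no cost.

The remaining step is the indirect diagonalization of Kannan (1984) and Fortnow (2000). Fortnow's theorem is the closest earlier result: SAT is not both in NL and in co-nondeterministic time $n^{1+o(1)}$. Our contribution is the certificate that makes this method apply despite the quadratic cost of attention, together with the resulting trade-off between depth and size.

## 2 Preliminaries

We take the arithmetic and the attention mechanism from Strobl (2023), and add a measure of size.

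### 2.1 Basic Notation and Definitions

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. Machines are deterministic multitape Turing machines. Space counts only the work tapes.

**Precision.** For even $p\ge4$, put $q=2^{p/2-1}-1$ and
$$\mathbb F_p=\{m2^z : m,z\in\mathbb Z,\ |m|,|z|\le q\}.$$
A float is stored as a pair $(m,z)$ in $p$ bits, and every $p$-bit string denotes a float.

**Truncation.** For $0\le\mu\le q2^q$, let $z$ be the largest integer in $[-q,q]$ with $\mu2^z\le q$. Then $[\mu]_p$ is the float stored as $(\lfloor\mu2^z\rfloor,-z)$. Larger numbers are sent to $q2^q$, and $[\mu]_p=-[-\mu]_p$ for $\mu<0$.

### 2.2 Circuit computations

Circuits have NOT gates, constant gates, and AND and OR gates of fan-in two. The size $|C|$ counts all nodes, including inputs.

**Quantified circuits.** A quantified circuit with $g$ blocks is an expression $Q_1y_1\cdots Q_gy_g\,C(u,y_1,\dots,y_g)$, where each $Q_j$ is $\exists$ or $\forall$ and each $y_j$ is a tuple of bits. Its size is $|C|$, and $u$ is its free input. It is *closed* if $u$ is empty. It is a *$\Sigma_r$-circuit* if it has $r$ alternating, possibly empty, blocks beginning with $\exists$.

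For even $r$, the language $\Sigma_r\mathrm{SAT}$ consists of the true sentences $\exists y_1\forall y_2\cdots\forall y_r\,\varphi$ in which $\varphi$ is a DNF with at most three literals per term.

**Definition 1** (Fitting)**.** A *fitting description* of a Boolean function $F$ is a circuit $C(u,\theta,e)$ with a nonempty list $E$ of nonempty bit strings, such that
$$F(u)=1\iff\exists\theta\ \forall e\in E:\ C(u,\theta,e)=1.$$
We call $\theta$ the parameters and $E$ the examples. The size of the description is $|C|$ plus the total length of $E$. The language FIT consists of the descriptions that have no free input and have value 1.

FIT is a Boolean version of the problem of training a given network on given data (Judd, 1990). It is in NP and contains circuit satisfiability as a special case.

**Encodings.** Instances are written over a fixed alphabet $\Sigma$ as lists of inputs, gates and examples, or of variables and terms, with indices in binary. The value of a constant gate and the sign of a literal each take one symbol. Trailing blanks are ignored.

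**Templates.** Let $\Pi$ be FIT or $\Sigma_r\mathrm{SAT}$, with $r\ge2$ even. Let $F$ have a fitting description of size $m\ge2$. If $\Pi=\Sigma_r\mathrm{SAT}$, a $\Sigma_r$-circuit of size $m$ will also do. In polynomial time we can construct a *template* for $F$. This is a map $u\mapsto w(u)$ into instances of $\Pi$ such that

- $w(u)\in\Pi$ if and only if $F(u)=1$;
- all $w(u)$ have the same length, a power of two that is $O(m\log m)$;
- each symbol of $w(u)$ depends on at most one bit of $u$.

For FIT, replace the inputs $u$ by constant gates and append blanks.

For $\Sigma_r\mathrm{SAT}$, first turn a fitting description into the $\Sigma_2$-circuit $\exists\theta\,\forall e\,(e\notin E\lor C)$, which has size $O(m)$. Replace $u$ by constant gates. Add a variable for each gate to the last, universal, block. Let $\varphi$ say that some gate variable has the wrong value given its predecessors, or that the output is 1. This is a DNF of the required form. A constant gate contributes one literal, whose sign is determined by the constant. Again append blanks.

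The same conversions reduce circuit evaluation to $\Pi$ in logarithmic space. Hence all these languages are P-hard under logspace reductions (Ladner, 1975).

### 2.3 Transformers

A transformer $T$ for inputs $w\in\Sigma^n$ has $\nu\ge n$ positions, of which the last $\nu-n$ hold blanks. An embedding maps each position $j$ and its symbol to a vector $x_j^0\in\mathbb F_p^k$. Writing $X^\ell=(x^\ell_1,\dots,x^\ell_\nu)$, layer $\ell\in[L]$ computes
$$x_i^\ell=f_\ell\bigl(x_i^{\ell-1},\ \mathit{Att}_{\sigma_{\ell,1}}(X^{\ell-1})_i,\ \dots,\ \mathit{Att}_{\sigma_{\ell,h}}(X^{\ell-1})_i\bigr).\tag{1}$$
An output function maps $x_\nu^L$ to the bit $T(w)$. The *components* of $T$ are the embedding, the scoring functions $\sigma_{\ell,1},\dots,\sigma_{\ell,h}$, the layer functions $f_\ell$, and the output function. They are total functions on the bit strings that store their arguments.

Fix a positional encoding $\pi$, that is, a string-valued function $\pi(n,j)$ computable in space $O(\log n+\log j)$.

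**Definition 2** (Size)**.** Let $s\ge\max(2,\log n)$ be an integer. The transformer $T$ has *size at most $s$* if $kp$, $h$ and $\nu/n$ are at most $s$, and every component is given by a circuit of size at most $s$. The embedding circuit may read the symbol, the index $j$, and the first $s$ bits of $\pi(n,j)$.

Such a transformer has a description of $Ls^{O(1)}$ bits. Dot products, ReLU networks and layer normalization, rounded after each operation, have circuits of size polynomial in $p$ and the number of weights. For an unpadded transformer built from them, $s$ is therefore polynomial in the number of weights, the precision and $\log n$.

A family $(T_n)$ *decides* $\Pi$ if $T_n$ is correct on all well-formed instances of length $n$. The members of the family need not be related, except that they share $\pi$.

**Definition 3** (Strobl's model)**.** A *linear-space transformer* has constant $L$, $k$ and $h$, no padding, and precision an affine function of $\log n$, rounded to an even integer. Each component is computed by a fixed machine in space $O(\log n)$, given $n$ and its arguments. It has *time exponent* $\kappa$, a positive integer, if its scoring, layer and output machines run in time $O(n^\kappa)$.

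Every linear-space transformer has some time exponent.

### 2.4 Attention

**Definition 4** (Average-hard attention)**.** Let $\sigma:\mathbb F_p^k\times\mathbb F_p^k\to\mathbb F_p$ and $X=(x_1,\dots,x_\nu)$. Let $\mathcal M_i$ be the set of indices $j$ that maximize $\sigma(x_i,x_j)$. Then, with truncation in each coordinate,
$$\mathit{Att}_\sigma(X)_i=\Bigl[\frac1{|\mathcal M_i|}\sum_{j\in\mathcal M_i}x_j\Bigr]_p .$$

## 3 Main result

We first show that two kinds of algorithm cannot exist together. We then build both from a transformer. The starting point is a classical way of trading time for quantifiers, which we prove in the form needed.

**Lemma 1** (Nepomnjaščiĭ, 1970)**.** *Fix a machine $K$. Given integers $\lambda\le S$, $d\ge1$, and a power of two $b\ge2$, one can construct in time polynomial in $bdS$ a $\Sigma_{2d}$-circuit $\Phi$ of size $O(bdS)$ with the following property. If $K$ halts on $v\in\{0,1\}^\lambda$ within $b^d$ steps and space $S$, then $\Phi(v)=1$ if and only if $K$ accepts $v$.*

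*Proof.* A configuration, including the input, takes $O(S)$ bits. A circuit $\mathrm{next}$ of size $O(S)$ computes successor configurations and fixes halting ones. Let $R_t(u,u')$ say that $b^t$ applications of $\mathrm{next}$ take $u$ to $u'$. With $u_0=u$ and $u_b=u'$,
$$R_t(u,u')\iff\exists u_1,\dots,u_{b-1}\ \forall j\in[b]:\ R_{t-1}(u_{j-1},u_j).$$
Unfold this equivalence $d$ times. Each level adds two blocks and a selector for $(u_{j-1},u_j)$ of size $O(bS)$. The predicate $R_0$ has size $O(S)$. Take $u$ to be the initial configuration on $v$, quantify $u'$ in the first block, and require $u'$ to be accepting. ∎

The next lemma is a quantitative form of the argument of Kannan and Fortnow, with an advice string $\tau$. Passing the advice as part of the diagonal input is a standard device; see Santhanam and Williams (2014).

**Lemma 2.** *Let $\Pi$ be one of the languages of Section 2.2, let $A$ and $B$ be machines, and let $c$ be a positive integer. There is $\gamma\in(0,1)$ such that the following holds for all large $N$. If $s\ge\log N$ and $L\ge1$ are integers with $s^L\le N^\gamma$, then no string $\tau$ of length at most $s^c$ has both of these properties.*

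**(A)** *For every instance $w$ with $|w|\le N$, the machine $A$ on $(\tau,w)$ decides whether $w\in\Pi$, in time $N^{cL}$ and space $s^c$.*

**(B)** *For every closed quantified circuit $\Phi$ of size $m$ with $g\ge1$ blocks and $ms^{cg}\le N$, the machine $B$ on $(\tau,\Phi)$ evaluates $\Phi$ in time $(ms^{cg})^c$.*

*Proof.* The language
$$H=\{(M,x,1^t): \text{machine } M \text{ accepts } (M,x) \text{ within } t \text{ steps}\}$$
is in P. Fix a logspace reduction $R$ from $H$ to $\Pi$ that outputs well-formed instances. Fix $a\ge1$ such that $|R(v)|\le|v|^a$ whenever $|v|\ge2$.

We define two machines. Both take an input $(M,x)$ with $x=(\tau,t,b,d,S)$, where the numbers are in binary.

- The machine $K$ runs $A$ on $(\tau,R(M,x,1^t))$. It does not store this string, but recomputes each symbol when $A$ reads it.
- The machine $M_0$ applies Lemma 1 to $K$ with parameters $b,d,S$. It substitutes $(M,x)$ for the free input, which gives a closed $\Phi$. It then runs $B$ on $(\tau,\Phi)$ and returns the opposite answer.

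Neither machine depends on $c$. Increasing $c$ weakens all the conditions on $\tau$. We may therefore assume that $M_0$ prepares $(\tau,\Phi)$ in time $O((bdS)^c)$ when $|(M,x)|\le S$.

Suppose that $\tau$ satisfies (A) and (B). If $|(M,x,1^t)|\le N^{1/a}$, then the output of $R$ has length at most $N$. Each of its symbols costs time $N^{O(1)}$ and space $O(\log N)$. So there is an integer $c_1>c$, depending only on $A$, $R$ and $c$, such that $K$ then decides whether $(M,x,1^t)\in H$ in time $N^{c_1L}$ and space $s^{c_1}$.

Set
$$\varepsilon=\frac1{8ac},\qquad t=\lfloor N^{1/(2a)}\rfloor,\qquad d=\lceil c_1/\varepsilon\rceil L,\qquad S=s^{c_1},$$
and let $b$ be the least power of two with $b\ge N^\varepsilon$. Then $b^d\ge N^{c_1L}$. Also $|(M_0,x)|=O(s^c)\le S$ for large $N$, because $s\ge\log N$.

Consider the run of $M_0$ on $(M_0,x)$. The circuit $\Phi$ has size $m=O(bdS)$ and $g=2d$ blocks. Since $d=O(L)$, there is a constant $c_2\ge1$ with
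$$\max(m,bdS)\,s^{cg}\le N^\varepsilon s^{c_2L}.$$
Choose $\gamma=\varepsilon/c_2$, so that the right-hand side is at most $N^{2\varepsilon}$. This has two consequences for large $N$.

First, $|(M_0,x,1^t)|=O(S+t)\le N^{1/a}$. By Lemma 1, $\Phi$ is true if and only if $(M_0,x,1^t)\in H$.

Second, (B) applies to $\Phi$. Hence $M_0$ halts within $O(N^{2\varepsilon c})=O(N^{1/(4a)})<t$ steps, and it accepts if and only if $\Phi$ is false.

Together, $M_0$ accepts $(M_0,x)$ within $t$ steps if and only if it does not. ∎

We now turn to attention. Exponents in $\mathbb F_p$ are exponential in $p$, so writing out an exact sum would take too many bits. The next lemma avoids this by skipping long gaps between exponents, an idea also used by Chiang (2025).

**Lemma 3.** *Given $y_1,\dots,y_\nu\in\mathbb F_p$ and $D\in[\nu]$, the float $[(y_1+\dots+y_\nu)/D]_p$ can be computed*

1. *by a circuit of size $\nu(p+\log\nu)^{O(1)}$, constructible in time $(\nu p)^{O(1)}$;*
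2. *in time $(\nu p)^{O(1)}$ and space $(p+\log\nu)^{O(1)}$, by a machine that may repeatedly request individual $y_j$.*

*Proof.* Let $\mu$ be the exact quotient. Comparing $\mu$ with a float $m2^z$ means finding the sign of $\sum_jy_j-Dm2^z$. This is a sum of $\nu+1$ terms $m_j2^{z_j}$ with $|m_j|\le\nu q$. Order the terms so that $z_1\ge z_2\ge\cdots$. Put $W=(\nu+1)\nu q$, and let $G$ be the least integer with $2^G>W$.

Let $S_j$ be the integer for which $S_j2^{z_j}$ is the sum of the first $j$ terms. Start with $S_1=m_1$. Given $S_j$ with $j\le\nu$, compute
$$U=2^{\min(G,\,z_j-z_{j+1})}S_j .$$

- If $|U|>W$, the sum of the first $j$ terms exceeds $W2^{z_{j+1}}$ in absolute value, and the sum of the others does not. Stop and return the sign of $S_j$.
- If $|U|\le W$, then $S_j=0$ or $z_j-z_{j+1}<G$. In both cases $S_{j+1}=U+m_{j+1}$.

If the scan reaches the end, return the sign of $S_{\nu+1}$. Every integer used has $O(p+\log\nu)$ bits.

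A circuit orders the terms with a sorting network of $O(\nu\log^2(\nu+1))$ comparators (Batcher, 1968) and then performs the scan. A machine finds each next term by one pass over the input, breaking ties by index. One comparison thus meets the stated bounds in both settings.

Finally, $O(p)$ comparisons determine $[\mu]_p$. Find the sign of $\mu$, and negate all the $y_j$ if it is negative. Test for overflow. Otherwise, binary search finds the largest $z\in[-q,q]$ with $\mu\le q2^{-z}$, and then the largest $m\in[0,q]$ with $m2^{-z}\le\mu$. Restore the sign at the end. ∎

**Lemma 4.** *For a transformer of size at most $s$ on inputs of length $n$, the map $(i,X^{\ell-1})\mapsto x_i^\ell$ can be computed*

1. *by a circuit of size $ns^{O(1)}$, constructible from the description of the layer in time $(ns)^{O(1)}$;*
2. *in time $(ns)^{O(1)}$ and space $s^{O(1)}$, by a machine that has this description and may request individual vectors of $X^{\ell-1}$.*

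*Proof.* Select $x_i^{\ell-1}$. For each head, compute the $\nu$ scores and their maximum, using the comparison from Lemma 3. Count the maximizers to obtain $D$, replace the other vectors by zero, and apply Lemma 3 in each coordinate. Then apply $f_\ell$. Since $\nu\le ns$ and $\log\nu\le2s$, this gives the circuit.

The machine stores $x_i^{\ell-1}$, the maximum, $D$, and the head outputs found so far. It recomputes a score whenever Lemma 3 requests the corresponding summand. ∎

The third part of the following theorem is the certificate announced in the introduction. What matters is that $n$ appears in its size only to the first power.

**Theorem 1.** *Let $T$ be an $L$-layer transformer of size at most $s$ for inputs of length $n$. Given its description, fixed machines can*

1. *compute $T(w)$ in time $(nLs)^{O(1)}$;*
2. *compute $T(w)$ in time $(ns)^{O(L)}$ and space $Ls^{O(1)}$;*
3. *construct in time $(nLs)^{O(1)}$ a fitting description, of size $nLs^{O(1)}$, of the predicate "$T(w)=0$".*

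*The machines and the implied constants depend only on $\Sigma$ and $\pi$.*

*Proof.* Each value $\pi(n,j)$ takes time $(ns)^{O(1)}$ and space $O(s)$. For part 1, apply Lemma 4 at every position, layer by layer.

For part 2, use the machine of Lemma 4 and answer its requests recursively. The recursion has depth $L$. Each level stores $s^{O(1)}$ bits and makes $(ns)^{O(1)}$ calls to the level below.

For part 3, let the parameters $\theta$ be claimed values of $X^1,\dots,X^L$. They take $L\nu kp\le nLs^2$ bits. Let the examples be the indices $i\in[\nu]$, in binary. On input $(w,\theta,i)$, the circuit does the following.

- It computes $X^0$ from $w$, with the required bits of $\pi$ built in as constants.
- For each $\ell\in[L]$, it applies the circuit of Lemma 4 to $(i,X^{\ell-1})$ and checks that the result equals the claimed $x_i^\ell$ as a bit string.
- It checks that the output function is 0 on the claimed $x_\nu^L$.

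The description has size $nLs^{O(1)}$. If $T(w)=0$, the true vectors pass all checks. Conversely, suppose that $\theta$ passes on every example. Then (1) holds at every position of every layer. By induction on $\ell$, the claimed vectors are the true ones, so $T(w)=0$. ∎

We can now prove the lower bound.

**Theorem 2.** *Let $\Pi$ be $\Sigma_2\mathrm{SAT}$ or FIT, and fix the positional encoding $\pi$. There is a constant $\delta>0$ with the following property. Let $L(n)$ and $s(n)$ be nondecreasing, and let $(T_n)$ be a family of average-hard attention transformers that decides $\Pi$. If $T_n$ has at most $L(n)$ layers and size at most $s(n)$, then for all large $n$,*
$$s(n)\ge n^{\delta/L(n)}.$$

*Proof.* Let $N$ be a large power of two, and put $L=L(N)$ and $s=s(N)$. Suppose that $s^L\le N$. Then $s\le N$ and $L\le\log N\le s$. Let $\tau$ list the descriptions of $T_2,T_4,\dots,T_N$, so that $|\tau|\le s^{O(1)}$. We give machines $A$ and $B$ and a constant $c$, all independent of the family, for which (A) and (B) hold.

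The machine $A$ treats its input as padded to the next power of two and applies Theorem 1(2). This takes time $N^{O(L)}$ and space $s^{O(1)}$.

The machine $B$ uses two operations on fitting descriptions.

*Existential quantification.* A description of $F(u,y)$ becomes a description of $\exists y\,F(u,y)$ when $y$ is moved to the parameters. The size is unchanged.

*Negation.* Given a description of $F$ of size $m'\le N$, construct its template $w(u)$, of length $n=O(m'\log m')=O(m's)$. Provided that $n\le N$, the string $\tau$ contains $T_n$, and
$$F(u)=0\iff T_n(w(u))=0.$$
Substitute $w(u)$ into the description from Theorem 1(3), which takes $O(n)$ more gates. The result is a fitting description of $\neg F$. For a suitable constant $c_3$, both its size and $n$ are at most $m's^{c_3}$.

Let $\Phi=Q_1y_1\cdots Q_gy_g\,C$ have size $m$. With one dummy example, $C$ is a fitting description of size at most $m+2\le ms^2$. The machine $B$ removes the blocks from the inside out, treating $\forall$ as $\neg\exists\neg$. After at most $2g$ negations, it holds a description with no free input whose value is that of $\Phi$. It converts this into an instance of $\Pi$ and evaluates the appropriate $T_n$ by Theorem 1(1).

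By induction, all sizes and instance lengths are at most
$$m\,s^{2+c_3(2g+1)}\le ms^{cg}\qquad\text{for }c\ge2+3c_3 .$$
So if $ms^{cg}\le N$, every transformer that $B$ needs occurs in $\tau$. There are $O(g)$ operations, and each takes time bounded by a fixed polynomial in these sizes and $|\tau|$. Hence (B) holds for a large enough $c$, as do (A) and $|\tau|\le s^c$.

Lemma 2 now gives a constant $\gamma\in(0,1)$ with $s^L>N^\gamma$. This inequality is also true if $s^L>N$. For general $n$, apply it to the largest power of two $N\le n$. Monotonicity gives the claim with $\delta=\gamma/2$. ∎

**Corollary 1.** *Let $\Pi$ be $\Sigma_2\mathrm{SAT}$ or FIT. Transformers of size $(\log n)^{O(1)}$ need $\Omega(\log n/\log\log n)$ layers to decide $\Pi$. In particular, no linear-space transformer decides $\Pi$ if its scoring, layer and output functions run in time $(\log n)^{O(1)}$.*

*Proof.* The first statement follows by taking logarithms. For the second, the stated functions have circuits of polylogarithmic size. Let $\pi(n,j)$ list the embeddings of all symbols at position $j$, and let the embedding circuit select one of them. ∎

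**Remark.** The proof uses attention only through Lemma 4. That lemma is unaffected by a causal mask. It also holds for rounded softmax heads, provided that circuits of size at most $s$ compute each weight from its score and the maximum score, each weighted value, and the final quotient. The sums may be truncated once, using Lemma 3 with $D=1$, or after each addition from left to right. Theorem 2 therefore holds for these variants too.

A general linear-space component need not have small circuits. More quantifiers can make up for this, and their number does not depend on the depth of the transformer.

**Theorem 3.** *For every positive integer $\kappa$, no linear-space transformer with time exponent $\kappa$ decides $\Sigma_{2\kappa+2}\mathrm{SAT}$.*

*Proof.* Put $r=2\kappa+2$, and suppose that $T$ is such a transformer. Constants may now depend on $T$. We first construct, for $n$ a power of two, a $\Sigma_r$-circuit of size $n(\log n)^{O(1)}$ for "$T(w)=0$".

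Build the circuit $C(w,\theta,i)$ of Theorem 1(3), with the table of embeddings built in. Represent each evaluation of a scoring, layer or output function by an oracle gate. There are $O(n)$ such gates, each with $O(\log n)$ input and output bits. The rest of the circuit has size $n(\log n)^{O(1)}$. We encode $i\in[n]$ by exactly $\log n$ bits.

Let $\alpha$ list a proposed output for every oracle gate. Let $C'(w,\theta,i,\alpha)$ be the circuit that uses these values in place of the oracle outputs. Let $v_j$ be an $O(\log n)$-bit string, of the same length for all $j$, that records four things: the number $n$, the function at oracle gate $j$, the input to that gate in $C'$, and $\alpha_j$.

A fixed machine checks in time $O(n^\kappa)$ and space $O(\log n)$ whether the output recorded in $v_j$ is wrong. Apply Lemma 1 to this machine with $d=\kappa$ and a large enough $b=\Theta(n)$. This gives a $\Sigma_{2\kappa}$-circuit $\mathrm{Wrong}$ of size $O(n\log n)$.

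Fix $w$, $\theta$ and $i$. By induction along the gates, exactly one list $\alpha$ has no wrong entry, and for this list $C'$ agrees with $C$. Therefore
$$T(w)=0\iff\exists\theta\ \forall i,\alpha\ \exists j:\ C'(w,\theta,i,\alpha)\lor\mathrm{Wrong}(v_j).$$
A selector of size $O(n\log n)$ computes $v_j$, with unused values of $j$ selecting the first gate. Move the quantifiers of $\mathrm{Wrong}$ in front of the disjunction, and merge its first block with $\exists j$. The result has $2+2\kappa=r$ blocks and size $n(\log n)^{O(1)}$, and it is constructible in polynomial time.

Now repeat the proof of Theorem 2 with $\Pi=\Sigma_r\mathrm{SAT}$, with $\tau$ empty, with $s=\log N$, and with $\Sigma_r$-circuits in place of fitting descriptions. Existential quantification extends the first block. Negation substitutes a template into the circuit just constructed, and multiplies the size by $s^{O(1)}$. Parts 1 and 2 of Theorem 1 remain valid, since every component runs in polynomial time and logarithmic space. Thus (A) and (B) hold for some constant $c$.

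Since $L$ is constant, $s^L\le N^\gamma$ for every $\gamma>0$ and all large $N$. This contradicts Lemma 2. ∎

## 4 Conclusions and Future Directions

The simulation of transformers by polynomial-size threshold circuits discards the fact that a layer passes on only a nearly linear number of bits. Keeping this fact gives unconditional lower bounds at every constant depth, for problems not known to lie outside uniform $\mathsf{TC}^0$.

There is a limit to how far Theorem 2 can be raised without new circuit lower bounds. With a one-hot embedding, one head can collect the whole input in $O(n\log n)$ bits, and the layer function can then apply any circuit. A bound $s\ge n^{1+\varepsilon}$, even for one layer, would thus be a superlinear lower bound for general circuits. Below that limit, it is open whether the exponent in Theorem 2 can be made independent of $L$.

Our argument does not reach 3SAT. Expanding the universal choice of a position makes the certificate quadratic, and repeated negation then becomes too expensive. The argument also does not cover exact arithmetic or arbitrary nonuniform tables of positional encodings.

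Two questions about Strobl's model remain. The hard problem in Theorem 3 depends on the time exponent, and we do not know of one language in the polynomial hierarchy that defeats all linear-space transformers. We also do not know whether some language inside uniform $\mathsf{TC}^0$ does so, which would make Strobl's containment strict.

## References

A. Adachi, S. Iwata, and T. Kasai. 1984. Some combinatorial game problems require $\Omega(n^k)$ time. *Journal of the ACM*, 31(2).

E. Allender. 1999. The permanent requires large uniform threshold circuits. *Chicago Journal of Theoretical Computer Science*.

E. Allender and M. Koucký. 2010. Amplifying lower bounds by means of self-reducibility. *Journal of the ACM*, 57(3).

K. E. Batcher. 1968. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*.

L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

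D. Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *Transactions on Machine Learning Research*. arXiv:2409.13629.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. 2026. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

L. Fortnow. 2000. Time-space tradeoffs for satisfiability. *Journal of Computer and System Sciences*, 60(2).

L. Fortnow, R. Lipton, D. van Melkebeek, and A. Viglas. 2005. Time-space lower bounds for satisfiability. *Journal of the ACM*, 52(6).

J. S. Judd. 1990. *Neural Network Design and the Complexity of Learning*. MIT Press.

R. Kannan. 1984. Towards separating nondeterminism from determinism. *Mathematical Systems Theory*, 17.

R. E. Ladner. 1975. The circuit value problem is log space complete for P. *SIGACT News*, 7(1).

W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *Transactions of the ACL*, 11.

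W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. arXiv:2505.18948.

W. Merrill, A. Sabharwal, and N. A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *Transactions of the ACL*, 10.

V. A. Nepomnjaščiĭ. 1970. Rudimentary predicates and Turing calculations. *Soviet Mathematics Doklady*, 11.

R. Santhanam and R. Williams. 2014. On uniformity and circuit lower bounds. *Computational Complexity*, 23(2).

L. Strobl. 2023. Average-hard attention transformers are constant-depth uniform threshold circuits. arXiv:2308.03212.

A. Svete, W. Merrill, R. Cotterell, and A. Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523.
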